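# The cost of approaching the minimal controllability time under a compact convex state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how large a control may have to be in order to come within $\varepsilon$ of the minimal controllability time. The system has a Lipschitz drift, a control matrix whose range has co-dimension one, and a compact convex state constraint with $C^1$ boundary. The endpoints are interior, their difference is not in the range of the control matrix, and the minimal time is finite. An amplitude of order $\varepsilon^{-2}$ always suffices. In dimension $n\ge4$ this exponent cannot be lowered, even for a quadratic drift. For $C^{1,1}$ drifts in dimensions two and three the worst-case exponents are $3/2$ and $7/4$. We find the exponent for every $L^p$ norm, for all Hölder regularities of the drift and the boundary up to $C^{1,1}$, and for affine drifts. An example shows that in co-dimension two the amplitude obeys no general rate.

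## 1. Introduction

This paper concerns systems with non-linear drift and unbounded linear control whose state must remain in a compact convex set. Lohéac, Trélat and Zuazua [7] showed that a state constraint alone can make the minimal controllability time positive. Bezborodov, Di Persio and Muradore [1] computed this time when the range of the control matrix has co-dimension one. They observe in [1, Remark 3.10] that it is usually not attained, and suggest passing to impulsive controls and approximating these by bounded ones. They give no estimate for the approximation.

We ask how far their theorem can be made quantitative. Let $K_p(\varepsilon)$ be the least $L^p$ norm of a control that loses at most $\varepsilon$ in time, and write $1/p'=1-1/p$. For each entry $\alpha$ of the table we prove that $K_p(\varepsilon)=O(\varepsilon^{-\alpha})$ under the conditions of Section 2. We also construct a system in the same class with $K_p(\varepsilon)=\varepsilon^{-\alpha+o(1)}$.

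| drift | boundary | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| Lipschitz | $C^1$ | $1+\frac1{p'}$ | $1+\frac1{p'}$ | $1+\frac1{p'}$ |
| $C^{1,1}$, or quadratic | $C^1$ | $\frac12+\frac1{p'}$ | $\frac34+\frac1{p'}$ | $1+\frac1{p'}$ |
| $C^{1,1}$, or quadratic | $C^{1,1}$ | $\frac12+\frac1{p'}$ | $\frac12+\frac1{p'}$ | $\frac12+\frac1{p'}$ |
| affine | $C^1$ or $C^{1,1}$ | $\frac1{p'}$ | $\max\{\frac12,\frac1{p'}\}$ | $\max\{\frac12,\frac1{p'}\}$ |

The first row is the setting of [1]. The second shows that, for the constraint sets of [1], smoothness of the drift improves the worst case exactly when $n\le3$. The last row with $p=1$ shows that, already for a linear system in $\mathbb R^3$, every minimizing sequence may be unbounded in $L^1$.

For unconstrained linear systems the minimal time is zero, and the blow-up of the cost was found by Seidman [9] and by Seidman and Yong [10]. The closest work we know is that of Guerra and Sarychev [6]. They introduced the growth exponent of the $L^2$ norm of minimizing sequences, and studied it for linear-quadratic and control-affine problems without state constraints. For a merely Lipschitz drift, our upper bound comes down to a device of the kind they use: take about $1/\varepsilon$ pieces and smooth the jumps. Caponigro, Ghezzi, Piccoli and Trélat [2] bound from above the loss caused by penalizing the total variation of a control. For linear systems with nonnegative controls, the minimal time is attained by a Radon measure [8]. We know of no earlier sharp rates for the present problem.

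Section 2 sets up the problem. The upper bounds are proved in Section 3, and the matching examples are built in Section 4. Section 5 lists what remains open.

## 2. Problem formulation

Let $n\ge2$ and consider
$$
\dot y=F(y)+Bu,\qquad y(t)\in\mathcal C\subset\mathbb R^n. \tag{1}
$$
Denote by $T_{\mathcal C}$ the infimum of the times in which an $L^\infty$ control steers $y^0$ to $y^1$ subject to (1). For $1\le p\le\infty$ put
$$
K_p(\varepsilon)=\inf\{\|u\|_{L^p(0,T)}:\ u\in L^\infty \text{ steers } y^0 \text{ to } y^1 \text{ subject to (1) in time } T\le T_{\mathcal C}+\varepsilon\}.
$$

Except in Example 4.5, $B$ is an $n\times(n-1)$ matrix of rank $n-1$. We use orthonormal coordinates $y=(h,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $e_1\perp\operatorname{ran}B$, and write $y^i=(h_i,z^i)$. Put
$$
f=\langle F,e_1\rangle,\qquad s(h)=\max\{f(h,z):(h,z)\in\mathcal C\}.
$$
A point attaining this maximum is called a *maximizer*.

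**Condition 2.1.** The set $\mathcal C$ is compact and convex with $C^1$ boundary, and $F$ is Lipschitz.

**Condition 2.2.** The points $y^0,y^1$ are interior to $\mathcal C$, $h_0<h_1$, and $s>0$ on $J=[h_0,h_1]$.

Under these conditions, [1, Theorem 3.4] states that
$$
T_{\mathcal C}=\int_J\frac{dh}{s(h)}. \tag{2}
$$
(The measurable selection hypothesis of [1] holds automatically for compact $\mathcal C$.) The same theorem gives $T_{\mathcal C}=\infty$ if $s\le0$ somewhere on $J$.

For $r,\sigma\in(1,2]$, the drift has *regularity $r$* if $F\in C^{1,r-1}$, and the boundary has *regularity $\sigma$* if it is of class $C^{1,\sigma-1}$. Regularity $1$ means just what Condition 2.1 requires. Our results involve the exponent
$$
\gamma=\max\Big\{\frac1r,\ \min\Big\{\frac1\sigma,\ \frac12+\frac{n-2}{2r}\Big\}\Big\}\in\Big[\frac12,1\Big]. \tag{3}
$$
Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the system and the endpoints. They do not depend on $\varepsilon$ or on other scale parameters.

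The trajectories of (1) are exactly the Lipschitz curves in $\mathcal C$ with $\dot h=f(y)$. On bounded time intervals, $1+\|u\|_p\asymp1+\|\dot z\|_p$. A *section* over an interval $I$ is a map $\Gamma:I\to\mathcal C$ such that $\Gamma(h)$ has first coordinate $h$.

A simple case shows why the cost blows up. Suppose that $\frac12\le f\le6$ on $\mathcal C$. Then a trajectory from $y^0$ to $y^1$ traces a section $\Gamma$ over $J$, and $T=\int_Jdh/f(\Gamma)$. By (2), $T\le T_{\mathcal C}+\varepsilon$ implies
$$
\int_J(s-f\circ\Gamma)\,dh\le36\varepsilon. \tag{4}
$$
Since $dt\le2\,dh$, the set $\mathcal T$ of times at which $s-f\ge\frac12$ has measure at most $144\varepsilon$. Hölder's inequality gives
$$
\int_{\mathcal T}|u|\,dt\le(144\varepsilon)^{1/p'}\|u\|_p. \tag{5}
$$
So crossing a slow region once costs at least a multiple of $\varepsilon^{-1/p'}$. The exponent $\gamma$ measures how many crossings can be forced.

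## 3. Reduction to a selection problem

Conditions 2.1 and 2.2 are assumed throughout this section. Put $s_0=\min_Js$.

Extend the segment $[y^0,y^1]$ slightly at both ends, to points $y^-,y^+\in\mathcal C$. Fix a compact interval $J'$ that contains $J$ in its interior and lies strictly between the first coordinates of $y^-$ and $y^+$. If $y\in\mathcal C$ lies over $J'$, the broken line through $y^-,y,y^+$ is a section whose Lipschitz constant is bounded independently of $y$. We call it the *standard section* through $y$. Standard sections through maximizers show that $s$ is Lipschitz on $J'$.

The first lemma converts a nearly maximizing section into a control.

**Lemma 3.1.** *There is a constant $A$ such that the following holds for small $\varepsilon$. Let $\Gamma$ be a piecewise Lipschitz section over $J$, possibly with jumps, such that*
$$
f\circ\Gamma\ge s_0/2,\qquad\int_J(s-f\circ\Gamma)\le\varepsilon.
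$$
*Then, with constants independent of $\Gamma$:*

*(i) $K_p(A\varepsilon)\lesssim(1+\operatorname{Var}\Gamma)\,\varepsilon^{-1/p'}$;*

*(ii) if $\Gamma$ is Lipschitz, then $K_p(A\varepsilon)\lesssim\operatorname{Lip}\Gamma+\varepsilon^{-1/p'}$.*

**Proof.** By truncating $f$ outside $\mathcal C$, we may assume it is bounded. Choose $\rho>0$ so that the balls of radius $2\rho$ about $y^0$ and $y^1$ lie in $\mathcal C$. Let $\mathcal C^\varepsilon$ be the convex set of points whose ball of radius $\rho\varepsilon$ lies in $\mathcal C$.

Let $c$ be the affine section through $y^0$ and $y^1$, and put $\Gamma_\varepsilon=(1-\varepsilon)\Gamma+\varepsilon c$. Continue $\Gamma_\varepsilon$ over $[h_1,h_1+\rho\varepsilon]$ with constant $z$. Then $\Gamma_\varepsilon$ takes values in $\mathcal C^\varepsilon$, and $f\circ\Gamma_\varepsilon\ge s_0/4$. Parametrize it by $t=\int_{h_0}^hdh/f(\Gamma_\varepsilon)$. This gives a curve $\bar y=(\bar h,\bar z)$ on $[0,\bar T]$ with
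$$
\dot{\bar h}=f(\bar y),\qquad\bar h(\bar T)=h_1+\rho\varepsilon,\qquad\bar T\le T_{\mathcal C}+O(\varepsilon).
$$

Let $\theta>0$ be a small constant, fixed at the end. Until then, implied constants do not depend on it. We construct a Lipschitz curve $\tilde y=(\tilde h,\tilde z)$ in $\mathcal C^\varepsilon$ with
$$
\tilde y(0)=y^0,\qquad\|\tilde h-\bar h\|_\infty+\|\tilde z-\bar z\|_1\lesssim\theta\varepsilon. \tag{6}
$$

For (i), put $V=1+\operatorname{Var}\Gamma$ and $\tau=\theta\varepsilon/V$. Set $\bar y(t)=y^0$ for $t<0$, and $\tilde y(t)=\tau^{-1}\int_{t-\tau}^t\bar y$. Then (6) holds, $\|\dot{\tilde y}\|_1\lesssim V$, and $\|\dot{\tilde y}\|_\infty\lesssim1/\tau$. Hence $\|\dot{\tilde y}\|_p\lesssim V(\theta\varepsilon)^{-1/p'}$.

For (ii), let $\tilde y$ run affinely from $y^0$ to $\bar y(\theta\varepsilon)$ on $[0,\theta\varepsilon]$, and equal $\bar y$ afterwards. Then (6) holds, and $\|\dot{\tilde y}\|_p\lesssim\operatorname{Lip}\Gamma+(\theta\varepsilon)^{-1/p'}$.

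In both cases, solve $\dot h=f(h,\tilde z)$ with $h(0)=h_0$. By (6) and Grönwall's inequality, $|h-\bar h|\lesssim\theta\varepsilon$. Thus $(h,\tilde z)$ stays within $O(\theta\varepsilon)$ of $\tilde y$.

It remains to hit $y^1$ exactly. Follow $(h,\tilde z)$ up to a time $t_*\in[0,\bar T]$. Then move $z$ affinely to $z^1$ in time $\theta\varepsilon$, while $h$ continues to solve $\dot h=f(h,z)$. The final value of $h$ is continuous in $t_*$ and equals $\bar h(t_*)+O(\theta\varepsilon)$. For small $\theta$ it is below $h_1$ when $t_*=0$ and above $h_1$ when $t_*=\bar T$. So it equals $h_1$ for some $t_*$.

For this $t_*$ we have $|\tilde h(t_*)-h_1|\lesssim\theta\varepsilon$. The last arc therefore lies within $O(\theta\varepsilon)$ of the segment $[\tilde y(t_*),y^1]\subset\mathcal C^\varepsilon$. If $\theta$ is small enough, the whole trajectory lies in $\mathcal C$. The last arc adds $O((\theta\varepsilon)^{-1/p'})$ to $\|\dot z\|_p$. ∎

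Next we find short sections on which $f$ has a large mean value. The dimension enters here, through a bound on how much a convex boundary can bend in total.

**Lemma 3.2.** *Let the drift and the boundary have regularities $r,\sigma\in[1,2]$, and let $0<\ell\le\delta$ be small. There is a measurable function $E\ge0$ on $J$ with*
$$
\int_JE\lesssim\delta^r+\min\{\ell^\sigma,\ \ell^2\delta^{2-n}\} \tag{7}
$$
*and with the following property. For each $h\in J$ there is a Lipschitz section $\Gamma_h$ over $[h-\ell,h+\ell]$, of length $O(\delta)$, such that $f\circ\Gamma_h\ge s_0/2$ and*
$$
\frac1{2\ell}\int_{h-\ell}^{h+\ell}f\circ\Gamma_h\ \ge\ s(h)-E(h). \tag{8}
$$

**Proof.** Fix a maximizer $y(h)$ for each $h\in J$. The section $\Gamma_h$ will lie within $O(\delta)$ of $y(h)$, which gives $f\circ\Gamma_h\ge s_0/2$.

If $r=1$, take the standard section through $y(h)$. The error in (8) is $O(\ell)$, and the proof is finished.

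Let $r>1$. If $y(h)$ is interior, again take the standard section. In this case $\nabla f(y(h))=\lambda e_1$ for some $\lambda$, so
$$
f(\Gamma_h(t))=s(h)+\lambda(t-h)+O(\ell^r).
$$
The linear term has mean zero, so the error in (8) is $O(\delta^r)$.

Now consider maximizers on the boundary. The normal to $\partial\mathcal C$ over $J$ is nowhere parallel to $e_1$, since $J$ is interior to the projection of $\mathcal C$. This part of the boundary is therefore covered by finitely many graphs of the following kind. After an orthogonal change of the coordinates $z=(w,v)\in\mathbb R^{n-2}\times\mathbb R$, the graph is $v=g(h,w)$ over a closed cube $U$, and $\mathcal C$ lies below it. The function $g$ is concave and has regularity $\sigma$ on a neighbourhood of $U$.

Cover each $U$ by the cubes $Q=I_Q\times W_Q$ of a grid of side $\delta$. Keep those $Q$ over which the graph contains some $y(h)$, and choose one such point $y_Q$ for each. Put $\xi=\nabla f(y_Q)$ and
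$$
P_Q(y)=f(y_Q)+\langle\xi,y-y_Q\rangle.
$$
Decreasing $v$ slightly keeps $y_Q$ in its slice of $\mathcal C$, so maximality gives $\xi_v\ge0$. Hence
$$
\phi_Q(t)=\max_{w\in W_Q}P_Q\big(t,w,g(t,w)\big),\qquad t\in3I_Q,
$$
is concave. Here $3I_Q$ and $3Q$ denote concentric dilates. For $h\in I_Q$ set
$$
\Delta_Q(h)=\phi_Q(h)-\tfrac12\big(\phi_Q(h-\ell)+\phi_Q(h+\ell)\big)\ge0.
$$

We bound $\Delta_Q$ in two ways. First, using at $h\pm\ell$ the value of $w$ that is optimal at $h$, we get $\Delta_Q\lesssim\ell^\sigma$. Second, all difference quotients of $\phi_Q$ lie in the range of $\xi_h+\xi_v\partial_hg$ on $3Q$, since this holds for each function under the maximum. Also,
$$
\Delta_Q(h)=\frac12\int(\ell-|t-h|)_+\,d(-\phi_Q')(t).
$$
Therefore $\int_{I_Q}\Delta_Q\lesssim\ell^2\operatorname{osc}_{3Q}\partial_hg$. Lemma A1 in the Appendix, with $d=n-1$, now gives
$$
\sum_Q\int_{I_Q}\Delta_Q\lesssim\ell^2\delta^{2-n}.
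$$
Thus (7) holds for $E(h)=A'\delta^r+\max\{\Delta_Q(h):h\in I_Q\}$, where $A'$ is a large constant and an empty maximum is zero.

If $y(h)$ lies on the graph over $Q$, let $\Gamma_h$ be the chord joining two points that realize $\phi_Q(h-\ell)$ and $\phi_Q(h+\ell)$. It lies in $\mathcal C$ by convexity. The mean of $P_Q$ along it is
$$
\phi_Q(h)-\Delta_Q(h)\ge P_Q(y(h))-\Delta_Q(h).
$$
Both the chord and $y(h)$ lie within $O(\delta)$ of $y_Q$, where $f=P_Q+O(\delta^r)$. This proves (8). ∎

**Theorem 3.3.** *Assume Conditions 2.1 and 2.2. Let $1\le p\le\infty$ and let $\varepsilon$ be small.*

*(i) If the drift and the boundary have regularities $r,\sigma\in[1,2]$, then $K_p(\varepsilon)\lesssim\varepsilon^{-\gamma-1/p'}$, with $\gamma$ given by (3).*

*(ii) If the drift is affine, then $K_p(\varepsilon)\lesssim\varepsilon^{-1/2}+\varepsilon^{-1/p'}$. If in addition $n=2$, then $K_p(\varepsilon)\lesssim\varepsilon^{-1/p'}$.*

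**Proof.** (i) Put $\delta=\varepsilon^{1/r}$. Choose an integer $N$ such that $\ell=|J|/(2N)$ lies in $[\varepsilon^\gamma/2,\varepsilon^\gamma]$. By (3), we have $\ell\le\delta$ and $\ell^2\le\varepsilon$, and the right side of (7) is at most $2\varepsilon$.

We concatenate the sections of Lemma 3.2 along a shifted grid. For $|\tau|\le\ell$ put $t_i=h_0+(2i-1)\ell+\tau\in J$, where $1\le i\le N$. The sections $\Gamma_{t_i}$ form a section $\Gamma$ over $J+\tau$, and (8) gives
$$
\int_{J+\tau}(s-f\circ\Gamma)\le\int_{J+\tau}s-2\ell\sum_{i=1}^N(s-E)(t_i).
$$
Average the right side over $\tau\in[-\ell,\ell]$. Its first term equals $\int_Js+\tau(s(h_1)-s(h_0))+O(\ell^2)$, and the subtracted term has mean $\int_J(s-E)$. So for some $\tau$ the right side is at most $\int_JE+O(\ell^2)\lesssim\varepsilon$.

The integrand on the left is nonnegative, so we may discard the part outside $J$. The uncovered part of $J$ has length at most $\ell$. There we use the standard section through a maximizer over that part, which adds $O(\ell^2)$ to the integral. The resulting section has variation $O(N)=O(\varepsilon^{-\gamma})$. Lemma 3.1(i) gives the claim, after rescaling $\varepsilon$ by a constant.

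(ii) Now $s$ is concave. Divide $J$ into equal intervals of length $\ell\asymp\sqrt\varepsilon$, and let $\Gamma$ be the broken line through maximizers over the division points. Then $f\circ\Gamma$ is the piecewise linear interpolant of $s$. On each interval $I$ the interpolation error is at most $\ell\operatorname{osc}_Is'$. Since $s'$ is monotone and bounded, $\int_J(s-f\circ\Gamma)\lesssim\ell^2$.

We always have $\operatorname{Lip}\Gamma\lesssim1/\ell$. If $n=2$, the maximizers can be taken all on the upper or all on the lower boundary curve. These curves are Lipschitz over $J$, so $\operatorname{Lip}\Gamma\lesssim1$. Lemma 3.1(ii) completes the proof. ∎

## 4. Examples

We now show that all the exponents in Theorem 3.3 are optimal. Write
$$
y=(h,w,v)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R,\qquad x=(h,w).
$$
In Theorems 4.2 and 4.3 we take $Bu=(0,u)$, $F=fe_1$, $y^0=-e_1$ and $y^1=e_1$. Thus $u=(\dot w,\dot v)$ and $J=[-1,1]$. Where necessary, $f$ is cut off far from $\mathcal C$ to make it globally Lipschitz. We use the convex $C^2$ function $\omega(w)=5(|w|^2-1)_+^3$, with $\omega=0$ if $n=2$.

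The plan is to make the top and the bottom of $\mathcal C$ alternate as the faster route. The next lemma provides $N$ alternations. The function $a$ will perturb the drift and $b$ will perturb the boundary. Convexity restricts the Hessian of $b$ from one side only, so $b$ may have sharp ridges.

Let $\|\cdot\|_{(r)}$ be the $C^{1,r-1}$ norm, or the $C^1$ norm if $r=1$. We use the standard interpolation inequality on a ball,
$$
\|\phi\|_{(r)}\lesssim\|\phi\|_{C^1}^{2-r}\|\phi\|_{C^2}^{r-1}.
$$

**Lemma 4.1.** *Let $k\ge2$ be an integer, $N=4^k$ and $\mu=k^{-4}N^{-1/\gamma}$. There are smooth functions $a,b$ on the ball $\{|x|\le3\}\subset\mathbb R^{n-1}$ such that:*

*(i) $\|a\|_{(r)}\lesssim1$, $\|b\|_{(\sigma)}\lesssim1$ and $D^2b\le O(1)\,\mathrm{Id}$, uniformly in $k$;*

*(ii) $a+b\le0$ wherever $\operatorname{dist}(Nh,\mathbb Z)\ge\frac14$;*

*(iii) if $|Nh-i|\le\frac1{12}$ for some $i\in\{0,\dots,N-1\}$, then $(a+b)(h,w)\ge\mu$ for some $w$ with $|(h,w)|\le2$.*

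*If $r=2$, one can take $a=0$.*

**Proof.** The last assertion follows from the others on replacing $(a,b)$ by $(0,a+b)$.

If $\gamma=1/r$, take $a=2\mu\cos2\pi Nh$ and $b=0$. This covers $n=2$.

In the remaining cases $n\ge3$ and $\gamma$ equals the inner minimum in (3). In particular $\mu\le k^{-4}N^{-\sigma}$. Put $R(t)=\sqrt{1+t^2}$. Since $|R'|\le1$ and $0\le R''\le1$, every smooth function $\Psi$ satisfies
$$
-D^2R(\Psi)\le|D^2\Psi|\,\mathrm{Id},\qquad|\nabla R(\Psi)|\le|\nabla\Psi|,\qquad|D^2R(\Psi)|\le|\nabla\Psi|^2+|D^2\Psi|. \tag{9}
$$

*The case $n=3$.* Write $N=LM$, where $L$ and $M$ are positive integers (powers of two) with $M\asymp N^{2/(r+1)}$. Since $1/\gamma\ge2r/(r+1)$, we have $\mu M^r\lesssim1$ and $\mu ML^2\lesssim1$. Set
$$
a=3\mu\cos2\pi Mw,\qquad b=-\mu R(\Psi),\qquad\Psi=3\pi M\sin\pi(Lh-w).
$$
Here $\|\Psi\|_{C^1}\lesssim N$ and $|D^2\Psi|\lesssim ML^2\le N^2$. By (9) and interpolation,
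$$
\|a\|_{(r)}\lesssim\mu M^r,\qquad\|b\|_{(\sigma)}\lesssim\mu N^\sigma,\qquad D^2b\le O(\mu ML^2)\,\mathrm{Id}.
$$
This proves (i). Since $M$ is an integer,
$$
|\cos2\pi Mw-\cos2\pi Nh|\le2\pi M\operatorname{dist}(Lh-w,\mathbb Z)\le|\Psi|/3.
$$
Hence $a+b\le3\mu\cos2\pi Nh$, which gives (ii). If $w$ is the fractional part of $Lh$, then $a+b=\mu(3\cos2\pi Nh-1)$, which gives (iii).

*The case $n\ge4$.* We use a function of two variables with $N$ equally spaced critical values. It is a finite version of Whitney's example [11], in the form based on sums of Cantor sets [5, 3].

Put $\lambda=\frac12(1-\frac1k)$. For $\beta\in\{0,1\}^k$ let
$$
t_\beta=\sum_{j=1}^k\beta_j\lambda^j\in[0,1],\qquad c_\beta=\sum_{j=1}^k\beta_j4^{-j}.
$$
If $\beta$ and $\beta'$ first differ at place $j$, then
$$
|t_\beta-t_{\beta'}|\ge\lambda^j\frac{1-2\lambda}{1-\lambda}\ge\frac{2^{-j}}{4k},\qquad|c_\beta-c_{\beta'}|\le2\cdot4^{-j}\le32k^2|t_\beta-t_{\beta'}|^2. \tag{10}
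$$
Consider the intervals of radius $\rho=2^{-k}/(16k)$ about the points $t_\beta$. The gap between two neighbouring intervals is at least half the distance between their centres.

Define $\psi=c_\beta$ on the interval about $t_\beta$. Interpolate across each gap by a rescaled copy of one fixed smooth step, and extend by constants at the two ends. By (10), $\|\psi\|_{C^2}\lesssim k^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in these intervals, with $\chi(t_\beta)=1$ and $|\chi^{(j)}|\lesssim\rho^{-j}$ for $j=1,2$. Set $a=0$ and
$$
b=3\mu\chi(w_1)\chi(w_2)-\mu R(\Psi),\qquad\Psi=12N\big(h-\psi(w_1)-2\psi(w_2)\big).
$$
Both $\Psi$ and $\chi(w_1)\chi(w_2)$ have $C^2$ norm $O(k^2N)$. By (9) and interpolation, $\|b\|_{(\sigma)}\lesssim\mu(k^2N)^\sigma\le1$ and $D^2b\le O(\mu k^2N)\,\mathrm{Id}$. This proves (i).

By expansion in base four, the numbers $c_\beta+2c_{\beta'}$ are exactly the fractions $i/N$ with $0\le i<N$. So if $\chi(w_1)\chi(w_2)\ne0$ and $\operatorname{dist}(Nh,\mathbb Z)\ge\frac14$, then $|\Psi|\ge3$. This gives (ii). For (iii), write $i/N=c_\beta+2c_{\beta'}$ and take $w=(t_\beta,t_{\beta'},0,\dots,0)$. Then $|\Psi|\le1$, so $b\ge(3-\sqrt2)\mu$. ∎

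Placing all scales side by side gives a single system that is expensive for every small $\varepsilon$.

**Theorem 4.2.** *Let $n\ge2$ and $r,\sigma\in[1,2]$. There is a system satisfying Conditions 2.1 and 2.2, with drift of regularity $r$ and boundary of regularity $\sigma$, such that for all $1\le p\le\infty$ and all small $\varepsilon$,*
$$
K_p(\varepsilon)\gtrsim\varepsilon^{-\gamma-1/p'}|\log\varepsilon|^{-12}.
$$
*If $r=2$, the drift on $\mathcal C$ can be taken to be $F(y)=(1+|y|^2)e_1$.*

**Proof.** *The system.* Let $a_k,b_k,\mu_k$ be given by Lemma 4.1. Fix a smooth function $\zeta:\mathbb R^{n-1}\to[0,1]$ that equals $1$ on $\{|x|\le2\}$ and is supported in $\{|x|<3\}$. Put $S_k(x)=10k^2(x-e_1/k)$ and
$$
a_*=\sum_{k\ge k_0}k^{-6}(\zeta a_k)\circ S_k,\qquad g_+=\sum_{k\ge k_0}k^{-6}(\zeta b_k)\circ S_k,\qquad g_-=\sum_{k\ge k_0}k^{-6}\frac{\mu_k}2\,\zeta\circ S_k.
$$
The supports of the functions $\zeta\circ S_k$ have disjoint projections on the $h$-axis.

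Multiplication by $\zeta\ge0$ preserves the bounds of Lemma 4.1(i) up to constants. Composition with $S_k$ multiplies them by $O(k^4)$. So for large $k_0$ the three functions are supported in $\{|x|\le\frac12\}$, the functions $g_\pm-|x|^2$ are concave, and
$$
\|a_*\|_{(r)}\le\tfrac1{10},\qquad\|g_\pm\|_{(\sigma)}\le\tfrac1{10}.
$$

The concave functions $G_\pm=4-|x|^2-\omega(w)+g_\pm$ coincide for $|x|\ge\frac12$ and exceed $1$ for $|x|\le1$. Hence
$$
\mathcal C=\Big\{(x,v):\ G_+(x)\ge0,\ -\sqrt{G_-(x)}\le v\le\sqrt{G_+(x)}\Big\}
$$
is compact and convex, and $\pm e_1$ are interior points. Where $v\ne0$, its boundary is a graph of regularity $\sigma$. Near $v=0$ the boundary is the regular $C^2$ level set $|y|^2+\omega(w)=4$.

Let $\kappa:\mathbb R\to[0,1]$ be smooth, with $\kappa(v)=0$ for $v\le0$ and $\kappa(v)=1$ for $v\ge\frac12$. Put
$$
f(y)=1+|y|^2+\kappa(v)a_*(x).
$$
If $r=2$, we take $a_k=0$, so that $a_*=0$.

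On $\mathcal C$ we have $\frac12\le f\le6$ and $|w|^2\le2$. At points of $\mathcal C$ over $J$,
$$
f\le\begin{cases}5+a_*(x)+g_+(x),&v\ge\frac12,\\[2pt] \frac92,&|v|\le\frac12,\\[2pt] 5+g_-(x),&v\le-\frac12.\end{cases} \tag{11}
$$
Over $\{|x|\le1\}$, the first bound is an equality on the upper boundary, and the third is an equality on the lower boundary. In particular $s\ge5$ on $J$.

*Forced crossings.* Fix $k\ge k_0$, and put $N=4^k$, $m=k^{-6}\mu_k$ and $\hat h=10k^2(h-1/k)$. For $0\le i<N$ consider the intervals
$$
I_i^+=\{h:|N\hat h-i|\le\tfrac1{12}\},\qquad I_i^-=\{h:|N\hat h-i-\tfrac12|\le\tfrac1{12}\}.
$$
They are disjoint, they alternate, and each has length $1/(60k^2N)$. By (11) and Lemma 4.1:

- over $I_i^+$ we have $s\ge5+m$, whereas $f\le5+m/2$ if $v\le\frac12$;
- over $I_i^-$ we have $s\ge5+m/2$, whereas $f\le5$ if $v\ge-\frac12$.

Take a trajectory from $y^0$ to $y^1$ with $T\le T_{\mathcal C}+\varepsilon$. Call $i$ *good* if the trajectory has $v>\frac12$ somewhere over $I_i^+$ and $v<-\frac12$ somewhere over $I_i^-$. Every other index contributes at least $m/(120k^2N)$ to the integral in (4). So at least $N/2$ indices are good, provided that
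$$
\varepsilon\le\varepsilon_k:=10^{-4}k^{-2}m=10^{-4}k^{-12}4^{-k/\gamma}.
$$
Each good index gives a separate crossing of the layer $|v|\le\frac12$, in which $s-f\ge\frac12$. By (5),
$$
N/2\le(144\varepsilon)^{1/p'}\|u\|_p.
$$

Given a small $\varepsilon$, take the largest $k$ with $\varepsilon\le\varepsilon_k$. Then $k\lesssim|\log\varepsilon|$, and $\varepsilon>\varepsilon_{k+1}$ gives $N\gtrsim\varepsilon^{-\gamma}|\log\varepsilon|^{-12}$. ∎

For an affine drift there is no slow layer between two fast routes. The maximizers can nevertheless trace a curve of infinite length. The exponent $1/2$ below is familiar from the approximation of concave functions and of concavely parametrized optimization problems [4]. Here it appears as a lower bound on the length of the path.

**Theorem 4.3.** *Let $n\ge2$ and $F(y)=(3+v)e_1$. There is a compact convex set $\mathcal C$ with $C^{1,1}$ boundary, satisfying Condition 2.2, such that $K_p(\varepsilon)\gtrsim\varepsilon^{-1/p'}$ for all $1\le p\le\infty$ and all small $\varepsilon$. If $n\ge3$, then also*
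$$
K_p(\varepsilon)\gtrsim\varepsilon^{-1/2}|\log\varepsilon|^{-3}.
$$

**Proof.** For $h>0$ put $\vartheta=e^{1/h}$ and $\nu=h^2e^{-1/h}$, so that $\nu\vartheta'=-1$. Let
$$
Z(h,w)=\nu(h)\big(w_1-\sin\vartheta(h)\big).
$$
Put $Z=0$ if $h\le0$ or $n=2$. For a small $\eta>0$ define
$$
\mathcal C=\{h^2+v^2+\omega(w)+\eta Z^2\le4\}.
$$
This set lies in the region $|h|<3$, $|w|<2$.

We first check convexity and regularity when $n\ge3$. In this region, for $h>0$,
$$
Z_h=\nu'(w_1-\sin\vartheta)+\cos\vartheta,\qquad\nu Z_{hh}=\nu''Z+\nu'\cos\vartheta+\sin\vartheta.
$$
These two quantities are bounded, and so are $Z/\nu$ and $\nu'$. Hence $D^2(Z^2)$ is bounded and $\nabla(Z^2)\to0$ as $h\downarrow0$. Thus $Z^2\in C^{1,1}$.

For a vector $\xi$ put $X=\langle\nabla Z,\xi\rangle=Z_h\xi_h+\nu\xi_{w_1}$. Completing the square in $X$, we get
$$
\tfrac12D^2(Z^2)[\xi,\xi]=X^2+ZZ_{hh}\xi_h^2+2\frac Z\nu\,\nu'\xi_h(X-Z_h\xi_h)\ge-O(1)\,\xi_h^2.
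$$
So $h^2+\eta Z^2$ is convex in the region if $\eta$ is small. It follows that $\mathcal C$ is convex, has $C^{1,1}$ boundary, and contains $\pm e_1$ in its interior. For $n=2$ the set $\mathcal C$ is a disc.

On $\mathcal C$ we have $1\le f\le5$. Over $J$,
$$
s(h)=3+\sqrt{4-h^2},\qquad s-f\ge\sqrt{4-h^2}-|v|\ge\eta Z^2/4.
$$
Moreover $s-f\ge\sqrt3-1>\frac12$ while $v\le1$. For small $\varepsilon$, (4) therefore forces $v$ to climb from $0$ to $1$. Then (5) gives the first bound.

Let $n\ge3$ and let $N$ be a large integer. On the range $2\pi N\le\vartheta\le4\pi N$ we have $\nu\asymp(N\log^2N)^{-1}$ and $|dh|=\nu\,|d\vartheta|$. Consider one of the $N$ periods of $\sin\vartheta$ in this range, and suppose that $w_1$ oscillates by less than $\frac12$ during it. Then $|w_1-\sin\vartheta|\ge\frac14$ throughout one of the two parts of the period where $\sin\vartheta\ge\frac12$ or $\sin\vartheta\le-\frac12$. Such a period contributes $\gtrsim(N\log^2N)^{-3}$ to the integral in (4).

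Hence, if $\varepsilon\le cN^{-2}\log^{-6}N$ with a small constant $c$, at most half of the periods are of this kind. Then $\|u\|_1\ge N/4$. We can take $N\asymp\varepsilon^{-1/2}|\log\varepsilon|^{-3}$, and $\|u\|_p\gtrsim\|u\|_1$ because $T\le2$. ∎

**Remark 4.4.** After a translation in $v$, the system of Theorem 4.3 is linear and satisfies the Kalman condition. For $n\ge3$, the $L^1$ norms of every minimizing sequence of controls tend to infinity. So no such sequence converges weakly-$*$ to a finite measure. This contrasts with the problem with control constraints in [8].

The last example shows that Theorem 3.3 depends on the co-dimension being one.

**Example 4.5.** Let $\chi$ be smooth, bounded and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Consider
$$
\dot y_1=y_3,\qquad\dot y_2=1-y_3^2-\chi(y_1),\qquad\dot y_3=u,
$$
with $y^0=(-1,0,0)$ and $y^1=0$. Let $\mathcal C$ be a smooth compact convex set with
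$$
[-2,2]^2\times[-1,1]\subset\mathcal C\subset\{|y_3|\le1\}.
$$

We first show that $T_{\mathcal C}=1$. Since $|\dot y_1|\le1$, we have $T_{\mathcal C}\ge1$. For small $\eta$ and $0<\tau\le\eta$, let the graph of $y_3$ be a trapezoid of height $1$ and area $1+\eta$, followed by one of height $-1$ and signed area $-\eta$. Let all four ramps have duration $\tau$. The total time is at most $1+4\eta$, and the trajectory stays in $\mathcal C$. It ends with
$$
y_1=y_3=0,\qquad y_2=\tfrac83\tau-\int\chi(y_1)\,dt.
$$
The integral lies between $\int_0^\eta\chi>0$ and $O(\eta\chi(\eta))=o(\eta)$. So the final value of $y_2$ is negative for small $\tau$ and positive for $\tau=\eta$, and it vanishes for some $\tau$. Hence $T_{\mathcal C}=1$.

Now take any trajectory from $y^0$ to $y^1$ with $T\le1+\varepsilon$. Since $y_1(t)\le t-1$,
$$
\int_0^T(1-y_3^2)\,dt=\int_0^T\chi(y_1)\,dt\le\varepsilon\chi(\varepsilon).
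$$
For small $\varepsilon$, $|y_3|$ must therefore reach $\frac12$ within time $\frac43\varepsilon\chi(\varepsilon)$. This gives
$$
K_p(\varepsilon)\gtrsim(\varepsilon\chi(\varepsilon))^{-1/p'}.
$$
The function $\chi$ may be arbitrarily flat at $0$. So for $p>1$ the cost can grow faster than any prescribed monotone rate, although all the data are smooth. ◊

## 5. Conclusions and further comments

In co-dimension one, under Conditions 2.1 and 2.2, the worst-case cost of approaching the time (2) is $\varepsilon^{-\gamma-1/p'}$ up to logarithms. For $p=\infty$ this says that a bound $|u|\le M$ increases the minimal time by $M^{-1/(1+\gamma)+o(1)}$ in the worst case. For the Lipschitz drifts and $C^1$ boundaries of [1], the exponent $1/(1+\gamma)$ is $1/2$. For smooth drifts and $C^1$ boundaries it is $2/3$ if $n=2$, $4/7$ if $n=3$, and $1/2$ if $n\ge4$.

Two questions are not settled here.

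- We did not optimize the logarithmic factors. Some of them come only from fitting all scales into one constraint set. We do not know which are necessary.
- When both the drift and the boundary are smoother than $C^{1,1}$, Theorem 3.3 still applies with $\gamma=1/2$. Our examples do not cover this range, and we have not determined the optimal exponent there.

## Appendix

The following estimate was used in Lemma 3.2. It is a discrete form of the classical fact that the gradient of a concave function has bounded variation.

**Lemma A1.** *Let $g$ be concave and $C^1$ on a convex neighbourhood of a closed cube $U\subset\mathbb R^d$. Let $Q$ run over the cubes that meet $U$ in a parallel grid of small side $\delta$. Then*
$$
\sum_Q\operatorname{osc}_{3Q}\partial_1g\lesssim\delta^{1-d}.
$$

**Proof.** Let $x$ be the centre of $Q$. Put $q=3d$ and
$$
D_Q=\sum_{j=1}^d\big(2g(x)-g(x+q\delta e_j)-g(x-q\delta e_j)\big).
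$$
The function $G(x')=g(x)+\langle\nabla g(x),x'-x\rangle-g(x')$ is convex and nonnegative. Its values at the $2d$ points $x\pm q\delta e_j$ add up to $D_Q$. So $0\le G\le D_Q$ on the convex hull of these points, which contains $5Q$. By convexity, $|\partial_1G|\le D_Q/\delta$ on $3Q$. Hence $\operatorname{osc}_{3Q}\partial_1g\le2D_Q/\delta$.

Sum the $j$-th term of $D_Q$ along a row of cubes in direction $e_j$. The sum telescopes to at most $2q$ differences of the form $\pm\big(g(x+q\delta e_j)-g(x)\big)$, each of size $O(\delta)$. There are $O(\delta^{1-d})$ rows, so $\sum_QD_Q\lesssim\delta^{2-d}$. ∎
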